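\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\Gs}{\mathcal{G}^s}
\newcommand{\Gd}{\mathcal{G}^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\lVert #1\rVert_2}

\title{A ONE-SLICE PROOF OF THE\\ JOINT SCREENING TESTS FOR LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with the ``joint'' screening tests of Herzet and Dr\'emeau,
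which discard from a LASSO problem all the atoms lying in a sphere or in a
dome. We give a short proof of their necessary and sufficient conditions.
The dome test turns out to be a sphere test on a single slice of the unit
ball, so that both tests follow from one application of the Cauchy--Schwarz
inequality. The maximum over the dome is never evaluated, and no equation
has to be solved.
\end{abstract}

\noindent\textbf{Keywords:} LASSO, safe screening, joint tests, dome regions.

\section{Introduction}

A common way of approximating an observation $\vy\in\R^m$ with a few atoms of
a dictionary $\mA=[\va_1\ldots\va_n]\in\R^{m\times n}$ is to solve the
nonnegative LASSO problem
\begin{align}\label{eq:primal}
\vx^\star_\lambda\in\operatorname*{arg\,min}_{\vx\geq\vzero}\
\tfrac12\nor{\vy-\mA\vx}^2+\lambda\lVert\vx\rVert_1 ,
\end{align}
where $\lambda>0$ and all atoms have unit Euclidean norm.

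``Safe'' screening, introduced by El Ghaoui \textit{et al.}\ \cite{EVR} and
developed in many later works \cite{XWR,FGS,TEDH}, shrinks this problem by
certifying that some entries of $\vx^\star_\lambda$ vanish. The usual tests
examine the atoms one at a time. Herzet and Dr\'emeau \cite{HD} showed that
all the atoms in a sphere or a dome can be treated together, an approach
pursued in \cite{DDH,HDD}. Their main result gives these two joint tests in
closed form. The sphere case is immediate. For the dome, they obtain the
maximum of a linear form as a piecewise function of the size of the dome,
study this function, and invert it.

In this note we remove these three steps. By exchanging the objective with
the linear constraint defining the dome, we obtain the threshold of the test
directly, as the maximum of a linear form over a ball.

\section{Some Duality Facts}

We recall the standard link between \eqref{eq:primal} and its dual, see for
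example \cite[Section~2]{XWR}. The dual solution $\vth^\star_\lambda$ is the
projection of $\vy/\lambda$ onto
$\{\vth:\ip{\va_i}{\vth}\leq1,\ i=1\ldots n\}$, and each solution of
\eqref{eq:primal} satisfies
\begin{align}
&\ip{\va_i}{\vth^\star_\lambda}<1\ \Rightarrow\ \vx^\star_\lambda(i)=0,
\label{eq:slack}\\
&\vy=\lambda\vth^\star_\lambda+\mA\vx^\star_\lambda. \label{eq:residual}
\end{align}

\section{Standard and Joint Screening}

A sphere $\{\vth:\nor{\vth-\vc}\leq1-\tau\}$ is called ``safe'' if it contains
$\vth^\star_\lambda$. In that case
$\ip{\va_i}{\vth^\star_\lambda}\leq\ip{\va_i}{\vc}+1-\tau$, so by
\eqref{eq:slack} any atom with $\ip{\va_i}{\vc}<\tau$ can be discarded. The
joint test of \cite{HD} checks this inequality on a whole compact region
$\mathcal{G}$:
\begin{align*}
\max_{\va\in\mathcal{G}}\ip{\va}{\vc}<\tau
\ \Rightarrow\ \vx^\star_\lambda(i)=0\ \text{ whenever }\va_i\in\mathcal{G}.
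\end{align*}
The regions of interest are
\begin{itemize}
\item \textit{spheres:} $\Gs(\vt,\epsilon)=\{\va:\nor{\va-\vt}\leq\epsilon\}$,
with $\epsilon\geq0$;
\item \textit{domes:}
$\Gd(\vt,\delta)=\{\va:\nor{\va}\leq1,\ \ip{\va}{\vt}\geq\delta\}$,
with $\nor{\vt}=1$ and $\delta\leq1$.
\end{itemize}
The conditions on $\epsilon$ and $\delta$ only say that the regions are
nonempty.

\section{Joint Screening Tests Revisited}

We first state the main result and describe the idea of our proof. We then
compare this proof with earlier arguments. The last subsection recalls how
the two regions are related.

\subsection{Closed form of the tests}

\begin{theorem}[Herzet and Dr\'emeau \cite{HD}]\label{th:main}
Let $\vc\in\R^m$ and $\tau\in\R$.
\begin{itemize}
\item[(i)] Sphere: the inequality
$\max_{\va\in\Gs(\vt,\epsilon)}\ip{\va}{\vc}<\tau$ is equivalent to
\begin{align}\label{eq:sphere}
\ip{\vt}{\vc}<\tau-\epsilon\nor{\vc}.
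\end{align}
\item[(ii)] Dome: if $\tau\leq\nor{\vc}$, the inequality
$\max_{\va\in\Gd(\vt,\delta)}\ip{\va}{\vc}<\tau$ is equivalent to the pair of
conditions\footnote{The proof shows that $\delta_{\vt,\vc}$ is well defined
as soon as the first condition holds.}
\begin{align}
&\ip{\vt}{\vc}<\tau,\label{eq:dome1}\\
&\delta>\delta_{\vt,\vc}\triangleq
\frac{\ip{\vt}{\vc}\,\tau+\sqrt{\nor{\vc}^2-\ip{\vt}{\vc}^2}\,
\sqrt{\nor{\vc}^2-\tau^2}}{\nor{\vc}^2}.\label{eq:dome2}
\end{align}
\item[(iii)] Every safe sphere satisfies $\tau\leq\nor{\vc}$ when
$\lambda\leq\nor{\vy}$, and in particular when
$\lambda<\lambda_{\max}\triangleq\lVert\mA^{T}\vy\rVert_\infty$.
\end{itemize}
\end{theorem}

Items (i) and (ii) are the tests of \cite[Section~4.1]{HD}. The hypothesis
$\tau\leq\nor{\vc}$, without which \eqref{eq:dome2} has no meaning, is
supplied there by Lemma~3. Item (iii) contains that lemma.

The theorem is proved in Appendix~\ref{app:main}, and the idea is shown in
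Fig.~\ref{fig:slice}. A dome is convex. It therefore lies in the open
half-space $\{\va:\ip{\va}{\vc}<\tau\}$ exactly when its pole $\vt$ does and
it avoids the bounding hyperplane. The first requirement is \eqref{eq:dome1}.
The hyperplane cuts the unit ball along a ball $\mathcal{B}$ of dimension
$m-1$, and the second requirement reads
$\max_{\va\in\mathcal{B}}\ip{\va}{\vt}<\delta$. This is a sphere test with
$(\vt,\delta)$ in place of $(\vc,\tau)$, and writing it out gives
\eqref{eq:dome2}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=2]
\filldraw[fill=gray!25] (80:1) arc (80:160:1) -- cycle;
\draw (0,0) circle (1);
\draw[dotted] (0.6,-1.1) -- (0.6,1.15) node[right] {$\ip{\va}{\vc}=\tau$};
\draw[very thick] (0.6,-0.8) -- (0.6,0.8);
\node[left] at (0.6,-0.45) {$\mathcal{B}$};
\draw[dashed] (53.13:1) -- (186.87:1)
  node[left] {$\ip{\va}{\vt}=\delta_{\vt,\vc}$};
\draw[->] (0,0) -- (120:1) node[above left] {$\vt$};
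\draw[->] (0,0) -- (1.3,0) node[right] {$\vc$};
\end{tikzpicture}
\caption{The dome $\Gd(\vt,\delta)$ (shaded) grows as $\delta$ decreases. It
passes the test until it touches the slice $\mathcal{B}$ (thick segment),
which happens at $\delta=\delta_{\vt,\vc}$.}
\label{fig:slice}
\end{figure}

\subsection{Relation to earlier derivations}

We know of three other ways of reaching (ii).

The proof in \cite[Appendices~A.2 and~C]{HD} cuts the dome into the slices
$\ip{\va}{\vt}=\alpha$, $\delta\leq\alpha\leq1$, and applies Cauchy--Schwarz
to each of them. A concavity lemma, proved by differentiation and a case
analysis, then gives the maximum over $\alpha$ as a function $g(\delta)$ with
two branches. Finally, continuity and strict monotonicity reduce the test to
the radical equation $g(\delta)=\tau$, whose appropriate root is
$\delta_{\vt,\vc}$.

One may instead take $g$ from the known formula for the support function of a
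dome, see \cite[Lemma~3]{XWR} or its restatement in \cite{TEDH}. This moves
the maximization into a reference and leaves the inversion to be done.

The shortest of the three uses the triangle inequality for angles, as in the
cone bound of Ram and Gray \cite[Theorem~4.2]{RG} and the cosine bounds of
Schubert \cite{Sch}. The test then expresses the familiar fact that two
spherical caps are disjoint when the angle between their poles exceeds the
sum of their angular radii. Written in cosines, the triangle inequality is
itself Cauchy--Schwarz on a slice, see \cite{TS}. To deduce (ii) from it, one
must also replace the solid dome by its cap (which is not valid for $m=1$),
construct a common point of the caps for the converse, and return from angles
to cosines while checking their ranges.

Our proof keeps only the Cauchy--Schwarz step, which is classical and appears
in this form in \cite{HD}. Our contribution is to apply it to one slice
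orthogonal to $\vc$, rather than to all slices orthogonal to $\vt$. A remark
about a segment then replaces everything else. Necessity and sufficiency are
obtained together, and the configurations $m=1$, $\vt=-\vc/\nor{\vc}$ and
$\tau=\nor{\vc}$ need no separate treatment. We are not aware of an earlier
derivation of the test along these lines.\footnote{The journal article
\cite{HDD} and the full text of \cite{DDH} were not consulted, and are not
covered by this comparison.}

\subsection{Relative size of the regions}

Herzet and Dr\'emeau complement their tests with the following comparison, in
which size is measured by volume.

\begin{lemma}[{\cite[Lemma~1]{HD}}]\label{lem:inclusion}
For any nonempty set $\mathcal{S}$ of unit vectors, the smallest sphere
enclosing $\mathcal{S}$ contains every smallest dome enclosing $\mathcal{S}$.
\end{lemma}

This lemma plays no part in Theorem~\ref{th:main}. For completeness,
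Appendix~\ref{app:inclusion} proves it by a standard nearest-point argument.
The underlying link between enclosing spheres and separation from the origin
is known from one-class classification \cite{SPSSW}.

\section{Conclusions}

We gave a proof of the joint screening tests of \cite{HD} whose geometric
part rests on the convexity of the dome, Pythagoras' theorem and the
Cauchy--Schwarz inequality. It also explains the two conditions of the dome
test. The first puts the pole on the correct side of the hyperplane
$\ip{\va}{\vc}=\tau$, and the second keeps the dome from touching that
hyperplane.

\appendix

\section{Proof of the joint screening tests}\label{app:main}

\subsection{Sphere test \eqref{eq:sphere}}

Let $V$ be a subspace of $\R^m$ and $P_V$ the orthogonal projector onto it.
For $\vp,\vv\in\R^m$ and $r\geq0$,
\begin{align}\label{eq:ball}
\max_{\vz\in V,\ \nor{\vz}\leq r}\ip{\vp+\vz}{\vv}
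=\ip{\vp}{\vv}+r\nor{P_V\vv}.
\end{align}
Indeed, $\ip{\vz}{\vv}=\ip{\vz}{P_V\vv}\leq r\nor{P_V\vv}$ by Cauchy--Schwarz,
with equality at $\vz=rP_V\vv/\nor{P_V\vv}$ (at $\vz=\vzero$ if
$P_V\vv=\vzero$). Taking $V=\R^m$ and $(\vp,\vv,r)=(\vt,\vc,\epsilon)$
proves (i). \hfill$\square$

\subsection{Dome test \eqref{eq:dome1}--\eqref{eq:dome2}}

The dome contains $\vt$, so \eqref{eq:dome1} is necessary and we may assume
it. Then $-\nor{\vc}\leq\ip{\vt}{\vc}<\tau\leq\nor{\vc}$, whence
$\vc\neq\vzero$ and $|\tau|\leq\nor{\vc}$.

If $\ip{\cdot}{\vc}\geq\tau$ at some point of the dome, then
$\ip{\cdot}{\vc}=\tau$ somewhere on the segment from $\vt$ to that point, and
this segment lies in the dome. Hence, with
$\mathcal{B}=\{\va:\nor{\va}\leq1,\ \ip{\va}{\vc}=\tau\}$,
\begin{align*}
\max_{\va\in\Gd(\vt,\delta)}\ip{\va}{\vc}<\tau
\iff \Gd(\vt,\delta)\cap\mathcal{B}=\emptyset
\iff \max_{\va\in\mathcal{B}}\ip{\va}{\vt}<\delta .
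\end{align*}
By Pythagoras' theorem, $\mathcal{B}$ consists of the points
$\tau\vc/\nor{\vc}^2+\vz$ with $\vz\perp\vc$ and
$\nor{\vz}^2\leq1-\tau^2/\nor{\vc}^2$. So \eqref{eq:ball}, with $V=\vc^\perp$
and $\vv=\vt$, gives
\begin{align*}
\max_{\va\in\mathcal{B}}\ip{\va}{\vt}
=\frac{\tau\ip{\vt}{\vc}}{\nor{\vc}^2}
+\sqrt{1-\frac{\tau^2}{\nor{\vc}^2}}\,
 \sqrt{1-\frac{\ip{\vt}{\vc}^2}{\nor{\vc}^2}}
=\delta_{\vt,\vc}.
\end{align*}
This proves (ii). \hfill$\square$

\subsection{Parameters of a safe sphere}

If a safe sphere has $\tau>\nor{\vc}$, then
$\nor{\vth^\star_\lambda}\leq\nor{\vc}+1-\tau<1$. As the atoms have unit norm,
\eqref{eq:slack} gives $\vx^\star_\lambda=\vzero$, and \eqref{eq:residual}
yields $\lambda_{\max}\leq\nor{\vy}=\lambda\nor{\vth^\star_\lambda}<\lambda$.
This is the contrapositive of (iii). \hfill$\square$

\section{Proof of Lemma \ref{lem:inclusion}}\label{app:inclusion}

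Let $\vp$ be the point of least norm in the closed convex hull of
$\mathcal{S}$, and let $\rho=\nor{\vp}\leq1$. For $\va\in\mathcal{S}$ and
$0<s\leq1$ we have $\nor{\vp+s(\va-\vp)}^2\geq\rho^2$. Expanding, dividing by
$s$ and letting $s\to0$ gives $\ip{\va}{\vp}\geq\rho^2$. Therefore
\begin{align}\label{eq:chain}
\mathcal{S}\ \subseteq\
\mathcal{C}\triangleq\{\va:\nor{\va}\leq1,\ \ip{\va}{\vp}\geq\rho^2\}
\ \subseteq\ \Gs\big(\vp,\sqrt{1-\rho^2}\big),
\end{align}
where the second inclusion is seen by expanding $\nor{\va-\vp}^2$.

If a sphere $\Gs(\vv,\epsilon)$ encloses $\mathcal{S}$, then
$1-2\ip{\va}{\vv}+\nor{\vv}^2\leq\epsilon^2$ on $\mathcal{S}$. This inequality
is affine in $\va$, so it also holds at $\vp$, where it reads
$1-\rho^2+\nor{\vv-\vp}^2\leq\epsilon^2$. The sphere in \eqref{eq:chain} is
thus the unique smallest one. If $\rho=0$, it is the unit ball and contains
every dome.

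If $\rho>0$, then $\mathcal{C}=\Gd(\vp/\rho,\rho)$. Any dome $\Gd(\vt,\delta)$
enclosing $\mathcal{S}$ is closed and convex, so it contains $\vp$. Hence
$\delta\leq\ip{\vp}{\vt}\leq\rho$, and $\delta=\rho$ forces $\vt=\vp/\rho$.
Since a dome with $\delta<\rho$ has larger volume than $\mathcal{C}$, the
unique smallest dome is $\mathcal{C}$, and \eqref{eq:chain} concludes the
proof. \hfill$\square$

\end{document}
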